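# The Exact Over-Relaxation Limit of the Maximum-Based Normal $S$-Iteration for Symmetrizable Generalized Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed maximum-based normal $S$-iteration (RMNSI) for $Ax-B|x|=b$ often performs best with a parameter $\theta$ for which only local convergence is known. The exact limit of global convergence is determined for the class of equations in which $W=2(A+B)^{-1}B$ is diagonally similar to a symmetric matrix with spectrum in a given interval $[\alpha,\beta]\subset(-1,1)$. Below the limit, RMNSI converges $R$-linearly from every initial vector, at a rate independent of the dimension. At and above the limit, it has a spurious fixed point or a two-cycle on an equation of order at most three. For the interval $[0,\beta]$, the limit is $(1+\beta)/(\beta(1-\beta))$ if $\beta\le1/3$, and $8/(1+\beta)$ otherwise. For non-negative spectral intervals, local stability throughout the class implies global convergence precisely when $\theta\le4$ or $\theta\ge6$.

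**Keywords:** Generalized absolute value equations; Normal $S$-iteration; Over-relaxation; Global convergence; Periodic orbits

## 1. Introduction

Consider the generalized absolute value equation (GAVE)
$$Ax-B|x|=b,\tag{1}$$
with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Its theory and its relation to complementarity problems are surveyed in [1]. Write $x_+=\max\{0,x\}$. If $A+B$ is non-singular, the maximum-based reformulation of Wu et al. [2] turns (1) into
$$x=T(x):=Wx_++c,\qquad W=2(A+B)^{-1}B,\qquad c=(A+B)^{-1}b.$$

Sengar et al. [3] applied the normal $S$-iteration of Sahu [4] to $T$ and obtained RMNSI. They proved global convergence for $\theta<1/\eta$, provided that $\eta=\rho(|W|)<1$. Near a solution without zero components, they showed that the convergence factor is
$$\chi_{\rm loc}(\theta)=\max_{\lambda\in\sigma(WD_*)}|R(\lambda)|,\qquad R(\lambda)=\lambda(1-\theta+\theta\lambda),$$
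where the diagonal $0$–$1$ matrix $D_*$ marks the positive components of the solution. Since $1-R(\lambda)=(1-\lambda)(1+\theta\lambda)$, a large $\theta$ accelerates the modes with $\lambda$ near one. Several parameters used in [3] indeed lie outside the proved global range. This raises a question: *how far can RMNSI be over-relaxed before global convergence is lost, and does the local factor detect the loss?*

We study this question for diagonally symmetrizable $W$, a property shared by all six test problems of [3]. For $\theta\ge1$, RMNSI is then a projected gradient method with alternated inertia $\theta-1$, a device introduced by Mu and Peng [5]. The closest earlier results concern that method. Iutzeler and Hendrickx [6] proved convergence for averaged operators. They also computed the optimal inertia for affine operators and noted that it can exceed their convergence range. Iutzeler and Malick [7] proved descent for convex composite problems when, in our notation, $1\le\theta<2+\alpha$.

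Our proofs use several established ideas. Quadratic merit functions for symmetric complementarity problems are classical [8], and the passage from descent to a linear rate follows the pattern of Luo and Tseng [9]. Quadratic inequalities specific to $x_+$ have been used for recurrent networks [10, 11]. Cycles are known to limit the parameters of the heavy-ball method [12, 13].

The contributions are as follows.

1. An explicit condition on $(\alpha,\beta,\theta)$ is proved to be necessary and sufficient for global convergence throughout the class, for every $\theta>0$. Solutions with zero components and adaptively chosen parameters are covered.
2. The parameters for which local stability implies global convergence are determined. They are $\theta\le3$ for general spectral intervals, and $\theta\notin(4,6)$ for non-negative ones.
3. The parameter that minimizes the local factor over $[0,\beta]$ is shown to be globally safe if and only if $\beta<7/(16\sqrt2-15)\approx0.9177$.

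Section 2 contains the definitions and three algebraic lemmas. Section 3 proves a descent estimate, and Section 4 gives the main results. Examples and conclusions follow in Sections 5 and 6.

## 2. Preliminaries

The Euclidean norm is denoted by $\|\cdot\|$, the spectrum by $\sigma(\cdot)$, and the spectral radius by $\rho(\cdot)$. Throughout,
$$-1<\alpha<\beta<1,\qquad\theta>0.$$

**Definition 2.1.** The class $\mathcal S(\alpha,\beta)$ consists of all GAVEs, of any order, for which $A+B$ is non-singular, $\sigma(W)\subset[\alpha,\beta]$, and $EWE^{-1}$ is symmetric for some positive diagonal matrix $E$.

Since $(Ex)_+=Ex_+$, the substitution $x\mapsto Ex$ allows us to assume in all proofs that $W$ is symmetric. Then $T$ is a contraction with factor $\rho_0=\max\{|\alpha|,|\beta|\}$, so (1) has a unique solution $x^*$. Every pair $(W,c)$ comes from a GAVE, namely the one with $A=I_n-W/2$, $B=W/2$ and $b=c$.

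Set
$$\delta=\beta-\alpha,\qquad G=1+\theta\alpha,\qquad K=2(1+\beta)-\theta\delta,$$
$$N(\lambda)=1+R(\lambda)=1+\lambda-\theta\lambda(1-\lambda).$$

**Definition 2.2.** The parameter $\theta$ is *admissible* for $[\alpha,\beta]$ if $G$, $K$, $N(\alpha)$ and $N(\beta)$ are positive and
$$\sqrt{K\,N(\alpha)}+\sqrt{2(1+\alpha)N(\beta)}>\delta\sqrt{\theta G}.\tag{2}$$

The first lemma restates admissibility in a form suited to the construction of cycles. Define
$$X(\lambda)=1+\alpha-\theta\alpha(1-\lambda),$$
$$\Psi(\lambda)=2(1+\alpha)N(\lambda)-(\beta-\lambda)\bigl[(\theta-2)X(\lambda)-\theta(\lambda-\alpha)\bigr].\tag{3}$$

**Lemma 2.1.** *Suppose that $G>0$ and $N(\alpha)>0$. Then $X>0$ on $[\alpha,\beta]$, and $\theta$ is admissible if and only if $\Psi>0$ on $[\alpha,\beta]$.*

*Proof.* If $\alpha\le0$, then $X(\lambda)\ge1+\alpha$. If $\alpha>0$, then $X(\lambda)\ge X(\alpha)=N(\alpha)$.

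The coefficient of $\lambda^2$ in $\Psi$ is $\theta G$. Moreover, $\Psi(\alpha)=KN(\alpha)$ and $\Psi(\beta)=2(1+\alpha)N(\beta)$. This gives the polynomial identity
$$\Psi(\alpha+s\delta)=(1-s)KN(\alpha)+2s(1+\alpha)N(\beta)-s(1-s)\theta G\delta^2.\tag{4}$$
Positivity at $s=0$ and $s=1$ means that $K>0$ and $N(\beta)>0$. For $0<s<1$, divide (4) by $s(1-s)$ and use
$$\min_{0<s<1}\Bigl(\frac{u}{s}+\frac{v}{1-s}\Bigr)=(\sqrt u+\sqrt v)^2,\qquad u,v>0.$$
Positivity for all such $s$ is then equivalent to (2). ∎

The second lemma restates admissibility in a form suited to a descent proof. For $t\in\mathbb R$, define the binary quadratic forms
$$Q_0(e,z)=(1+\alpha)e^2-2(\theta-t)ez+\frac{2\theta-t^2}{\delta}z^2,$$
$$Q_1(e,z)=Q_0(e,z)+\frac{2\theta}{G}(z+\alpha e)(\theta z-e).$$

**Lemma 2.2.** *If $\theta$ is admissible, there is a $t$ for which both $Q_0$ and $Q_1$ are positive definite.*

*Proof.* Both forms can be written as $\kappa_1e^2-2(\kappa_2-t)ez+\delta^{-1}(\kappa_3-t^2)z^2$, where $(\kappa_1,\kappa_2,\kappa_3)$ equals, respectively,
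$$(1+\alpha,\ \theta,\ 2\theta)\qquad\text{and}\qquad G^{-1}\bigl(N(\alpha),\ 2\theta,\ 2\theta(1+\theta\beta)\bigr).$$
As $\kappa_1>0$, such a form is positive definite exactly when $\kappa_1(\kappa_3-t^2)>\delta(\kappa_2-t)^2$, that is, when
$$\bigl((\kappa_1+\delta)t-\delta\kappa_2\bigr)^2<\kappa_1\bigl[(\kappa_1+\delta)\kappa_3-\delta\kappa_2^2\bigr].$$
Put
$$H=N(\alpha)+G\delta=1+\beta-\theta\alpha(1-\beta)>0.$$
Since $H(1+\theta\beta)-2\theta\delta=GN(\beta)$, the two conditions become
$$|(1+\beta)t-\theta\delta|<\sqrt{\theta(1+\alpha)K},\qquad |Ht-2\theta\delta|<\sqrt{2\theta N(\alpha)N(\beta)}.$$
These two non-empty open intervals meet if the sum of their radii exceeds the distance between their centres. This is equivalent to $\Sigma_1>0$, where
$$\Sigma_1=\Bigl(H\sqrt{(1+\alpha)K}+(1+\beta)\sqrt{2N(\alpha)N(\beta)}\Bigr)^2-\theta\delta^2(2+2\beta-H)^2.$$
Condition (2) says that $\Sigma_2>0$, where
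$$\Sigma_2=\Bigl(\sqrt{KN(\alpha)}+\sqrt{2(1+\alpha)N(\beta)}\Bigr)^2-\theta G\delta^2.$$
The square roots cancel in $\Sigma_1-(1+\beta)H\Sigma_2$, which equals
$$\bigl[(1+\alpha)H-(1+\beta)N(\alpha)\bigr]\bigl[HK-2(1+\beta)N(\beta)\bigr]-\theta\delta^2\bigl[(2+2\beta-H)^2-(1+\beta)GH\bigr].$$
With $\omega=2(1-\beta^2)-H$, the three brackets are $2\theta\alpha\delta$, $\theta\delta\omega$ and $2\theta\alpha\omega$. The expression therefore vanishes, and $\Sigma_1=(1+\beta)H\Sigma_2>0$. ∎

The third lemma is the step that uses the particular shape of the function $x_+$.

**Lemma 2.3.** *Let $G>0$, $p\ge0$ and $x,z\in\mathbb R$. Set*
$$y=x+\theta\alpha(x_+-p)+\theta z,\qquad e=y_+-p,\qquad d=y_+-x_+.$$
*Then*
$$h:=(x-y_+)e+\theta zd\ \ge\ \min\Bigl\{0,\ \frac{\theta}{G}(z+\alpha e)(\theta z-e)\Bigr\}.$$

*Proof.* If $x<0$, then $d=y_+$ and $\theta z=y-x+\theta\alpha p$. Using $yy_+=y_+^2$, we obtain
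$$h=-xp+Gpy_+\ge0.$$

If $x\ge0$, then $h=d(\theta z-e)$. Put $d_0=\theta(z+\alpha e)/G$. Since $x-p=e-d$, the definition of $y$ gives
$$d=d_0+(y_+-y)/G.$$
For $y\ge0$, this says that $d=d_0$. For $y<0$, it gives $d_0<d=-x\le0$. In both cases $d$ lies between $0$ and $d_0$, so $h$ lies between $0$ and $d_0(\theta z-e)$. ∎

## 3. The relaxed maximum-based normal $S$-iteration as a descent method

**Method 3.1** (RMNSI [3]). *Given $x^{(0)}\in\mathbb R^n$, compute for $k=0,1,2,\ldots$*
$$y^{(k)}=(1-\theta)x^{(k)}+\theta T(x^{(k)}),\qquad x^{(k+1)}=T(y^{(k)}).$$

It is convenient to follow the non-negative vectors $p^{(k)}=(y^{(k)})_+$, for which $x^{(k+1)}=Wp^{(k)}+c$. One iteration maps $p\ge0$ to $p'\ge0$ through
$$x=Wp+c,\qquad a=x_+-p,\qquad y=x+\theta Wa,\qquad p'=y_+.\tag{5}$$
Write $e=p'-p$ and $d=p'-x_+$, so that $a=e-d$. Define
$$F(p)=\tfrac12p^{\mathsf T}(I_n-W)p-c^{\mathsf T}p.$$

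**Lemma 3.1.** *Let $\theta$ be admissible. There is a constant $\gamma=\gamma(\alpha,\beta,\theta)>0$ such that*
$$F(p)-F(p')\ge\gamma\|p'-p\|^2$$
*for every symmetric $W$ with $\sigma(W)\subset[\alpha,\beta]$, every $c$, and every $p\ge0$.*

*Proof.* Choose $t$ by Lemma 2.2. The definiteness of $Q_0$ implies $t^2<2\theta$. Put $\widehat W=W-\alpha I_n$ and $z=\widehat Wa$. Since $\nabla F(p)=p-x$,
$$2\bigl(F(p)-F(p')\bigr)=2(x-p')^{\mathsf T}e+(1+\alpha)\|e\|^2+e^{\mathsf T}\widehat We.\tag{6}$$
The spectrum of $\widehat W$ lies in $[0,\delta]$. Hence $(e-ta)^{\mathsf T}\widehat W(e-ta)\ge0$ and $a^{\mathsf T}z\ge\|z\|^2/\delta$. These inequalities give
$$\begin{aligned}
e^{\mathsf T}\widehat We&\ge2t\,e^{\mathsf T}z-2\theta\,a^{\mathsf T}z+(2\theta-t^2)\,a^{\mathsf T}z\\
&\ge-2(\theta-t)\,e^{\mathsf T}z+2\theta\,d^{\mathsf T}z+\frac{2\theta-t^2}{\delta}\|z\|^2.
\end{aligned}$$
Substitute this into (6). Since $y=x+\theta\alpha a+\theta z$, Lemma 2.3 applies to each component and yields
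$$2\bigl(F(p)-F(p')\bigr)\ge\sum_{i=1}^n\bigl[Q_0(e_i,z_i)+2h_i\bigr]\ge\sum_{i=1}^n\min\{Q_0(e_i,z_i),Q_1(e_i,z_i)\}.$$
Take $2\gamma$ to be the smallest eigenvalue of the two forms. ∎

## 4. Convergence analysis

We first show that admissibility is the exact condition for global convergence. We then compute the resulting limit on $\theta$ and compare it with the local theory.

**Theorem 4.1.** *Let $-1<\alpha<\beta<1$ and $\theta>0$.*

*(i) If $\theta$ is admissible, there are constants $c_0>0$ and $r\in(0,1)$, depending only on $(\alpha,\beta,\theta)$, such that*
$$\|E(x^{(k)}-x^*)\|\le c_0r^k\|E(x^{(0)}-x^*)\|,\qquad k=0,1,2,\ldots,$$
*for every GAVE in $\mathcal S(\alpha,\beta)$ and every $x^{(0)}$.*

*(ii) If $\theta$ is not admissible, then $\mathcal S(\alpha,\beta)$ contains a GAVE of order at most three on which RMNSI has a two-cycle or a fixed point different from $x^*$.*

*Proof.* (i) Put $p^*=(x^*)_+$. The gradient $\nabla F(p^*)=p^*-x^*$ is non-negative and orthogonal to $p^*$. Therefore
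$$F(p)-F(p^*)\ge\tfrac12(1-\beta)\|p-p^*\|^2,\qquad p\ge0.\tag{7}$$

Consider one step (5). Since $d=y_+-x_+$,
$$\|d\|^2\le d^{\mathsf T}(y-x)=\theta d^{\mathsf T}W(e-d)\le\theta\|d\|\|e\|-\theta\alpha\|d\|^2.$$
We also have $\|x_+-p^*\|\le\rho_0\|p-p^*\|$. Consequently,
$$\|a\|\le\Bigl(1+\frac{\theta}{G}\Bigr)\|e\|,\qquad\|p-p^*\|\le\frac{\|a\|}{1-\rho_0}.\tag{8}$$
Next, $\nabla F(p')=(p'-y)+W(\theta a-e)$, and $(p'-y)^{\mathsf T}(p'-p^*)\le0$. The convexity of $F$ and (8) give
$$F(p')-F(p^*)\le\|\theta a-e\|\bigl(\|e\|+\|p-p^*\|\bigr)\le\Gamma\|e\|^2,\tag{9}$$
where $\Gamma$ depends only on $(\alpha,\beta,\theta)$. Together with Lemma 3.1, this yields
$$F(p')-F(p^*)\le\frac{\Gamma}{\Gamma+\gamma}\bigl(F(p)-F(p^*)\bigr).\tag{10}$$

The maps $x^{(k)}\mapsto p^{(k)}$ and $x^{(k)}\mapsto x^{(k+1)}$ have Lipschitz constants at most $|1-\theta|+\theta$. Thus (9) bounds $F(p^{(1)})-F(p^*)$ by a constant multiple of $\|x^{(0)}-x^*\|^2$. The assertion follows from (7), (10) and $\|x^{(k+1)}-x^*\|\le\|p^{(k)}-p^*\|$.

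(ii) There are three cases.

*Case 1: $G\le0$.* Take $n=1$, $W=\alpha$, $c=1$ and $x^{(0)}=1$. Then $y^{(0)}=G\le0$, so $x^{(1)}=1$. This fixed point is not a solution, because $T(1)=1+\alpha\ne1$.

*Case 2: $N(\lambda)\le0$ for some $\lambda\in[\alpha,\beta]$.* Such a $\lambda$ is positive. Take $n=1$, $W=\lambda$ and $c=1$. Then (5) reads
$$p'=\bigl(R(\lambda)p+1+\theta\lambda\bigr)_+.$$
Since $R(\lambda)\le-1$, this map exchanges $0$ and $1+\theta\lambda$. The corresponding points $x=\lambda p+1$ form a two-cycle.

*Case 3: $G>0$ and $N>0$ on $[\alpha,\beta]$.* Here $\Psi(\beta)>0$, so Lemma 2.1 provides a zero $\lambda\in[\alpha,\beta)$ of $\Psi$. Set
$$v_1=\sqrt{(\beta-\lambda)/2},\qquad v_3=\sqrt{\lambda-\alpha},\qquad v=(v_1,-v_1,v_3)^{\mathsf T},\qquad W=\alpha I_3+vv^{\mathsf T}.$$
The eigenvalues of $W$ are $\alpha,\alpha,\beta$. Put $g=\theta(1-\lambda)-1$, so that $N(\lambda)=1-\lambda g$ and $X:=X(\lambda)=1-\alpha g$. With $P=N(\lambda)/v_1>0$, the equation $\Psi(\lambda)=0$ becomes
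$$(1+\alpha)P=v_1\bigl[(\theta-2)X-\theta v_3^2\bigr].\tag{11}$$
As $X>0$, it follows that $\theta>2$ and
$$\xi:=\alpha P+2v_1X\ge\Bigl(\alpha+\frac{2(1+\alpha)}{\theta-2}\Bigr)P=\frac{1+G}{\theta-2}\,P>0.$$

Choose $M\ge v_3\max\{1,|g|\}$, put $m=(0,0,M)^{\mathsf T}$, and define
$$c=m-Wm-(\alpha P+v_1X)(1,1,0)^{\mathsf T},\qquad p=(P,\ 0,\ M+v_3g)^{\mathsf T}\ge0.$$
Then $v^{\mathsf T}(p-m)=X$, and (5) gives
$$x=(0,\,-\xi,\,M+v_3)^{\mathsf T},\qquad a=(-P,\,0,\,v_3(1-g))^{\mathsf T},\qquad v^{\mathsf T}a=v_3^2-X.$$
From $y=x+\theta\alpha a+\theta(v_3^2-X)v$ and (11), we obtain
$$y=(-\xi-GP,\ P,\ M-v_3g)^{\mathsf T},\qquad p'=(0,\ P,\ M-v_3g)^{\mathsf T}.$$

Thus $p'=J(p)$ for the affine involution $J(w)=(w_2,w_1,2M-w_3)^{\mathsf T}$. This involution fixes $m$. Its linear part is orthogonal, fixes $(1,1,0)^{\mathsf T}$, and sends $v$ to $-v$. Hence $J$ commutes with $w\mapsto Ww+c$. It also commutes with $w\mapsto w_+$ when $0\le w_3\le2M$, which holds for $x$ and $y$. The next iteration therefore maps $J(p)$ to $J(p')=p$. Since $\xi>0$, the points $x$ and $J(x)$ are distinct and form a two-cycle. ∎

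**Remark 4.1.** For $\theta\ge1$, nothing is lost by assuming $[\alpha,\beta]\subset(-1,1)$. If $\alpha\le-1$, the example of Case 1 applies. If $\beta\ge1$, the equation $x=\beta x_++1$ has no solution.

The next corollary shows that there is a single threshold, below which the parameter may vary freely.

**Corollary 4.1.** *The admissible parameters form a bounded interval $(0,\theta^*(\alpha,\beta))$. The estimate of Theorem 4.1(i) remains valid if the parameter is chosen arbitrarily at each iteration from a fixed compact subset of this interval. The constants then depend only on $\alpha$, $\beta$ and that subset.*

*Proof.* The admissible set is open, and it is bounded because $K>0$. At $\theta=0$ we have $G=1$, $N(\alpha)=1+\alpha$ and $\Psi\equiv2(1+\alpha)(1+\beta)$. By Lemma 2.1, all small positive parameters are admissible.

Let $\theta_2$ be admissible and let $0<\theta_1<\theta_2$. The quantities $G$ and $N(\alpha)$ are affine in $\theta$, so they are positive at $\theta_1$. Fix $\lambda\in[\alpha,\beta]$. Then $\Psi(\lambda)$ has degree at most two in $\theta$, and the coefficient of $\theta^2$ is $\alpha(1-\lambda)(\beta-\lambda)$.

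If $\alpha\le0$, concavity in $\theta$ shows that $\Psi(\lambda)>0$ at $\theta_1$. If $\alpha>0$, then Theorem 4.1(i) excludes Case 2 at $\theta_2$. Hence $\theta_2<\theta_\lambda$, where
$$\theta_\lambda=\frac{1+\lambda}{\lambda(1-\lambda)}\tag{12}$$
is the parameter at which $N(\lambda)$ vanishes. At $\theta=\theta_\lambda$,
$$\Psi(\lambda)=-(\beta-\lambda)(\lambda-\alpha)(1-\lambda)/\lambda^2\le0.$$
Convexity in $\theta$ and positivity at $\theta_2$ now give positivity at $\theta_1$. Thus $\theta_1$ is admissible by Lemma 2.1.

Finally, $F$ does not depend on $\theta$, and a value of $t$ supplied by Lemma 2.2 also works for all nearby $\theta$. The constants $\gamma$ and $\Gamma$ in (10) can therefore be chosen uniformly on compact subsets. ∎

The threshold has a closed form in two cases that occur in applications.

**Corollary 4.2.** *(i) For positive semi-definite $W$, the limit is*
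$$\theta^*(0,\beta)=\begin{cases}\dfrac{1+\beta}{\beta(1-\beta)},&0<\beta\le\dfrac13,\\[3mm]\dfrac{8}{1+\beta},&\dfrac13\le\beta<1.\end{cases}$$
*In particular, every $\theta\in(0,4]$ is admissible.*

*(ii) If $\alpha\ge1/2$, then $\theta^*(\alpha,\beta)=(1+\alpha)/(\alpha(1-\alpha))$.*

*Proof.* (i) For $\alpha=0$, we have $G=N(\alpha)=1$ and
$$\Psi(\lambda)=2(1+\beta)-\theta(1-\lambda)(\beta+\lambda).$$
The minimum on $[0,\beta]$ is attained at $\lambda=\min\{\beta,(1-\beta)/2\}$. Apply Lemma 2.1.

(ii) The condition $N(\alpha)>0$ is equivalent to $\theta<\theta_\alpha$. It implies $\theta\delta<(1+\alpha)/\alpha\le3$, and hence $K>0$. It remains to prove
$$2(1+\alpha)N(\beta)\ge\theta G\delta^2,$$
which gives both $N(\beta)>0$ and (2). The left side decreases with $\theta$ and the right side increases, so it suffices to take $\theta=\theta_\alpha$. Then
$$G=\frac{2}{1-\alpha},\qquad N(\beta)=\theta\delta\Bigl(\beta-\frac{1-\alpha}{1+\alpha}\Bigr),$$
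and the inequality reduces to $(1-\alpha)(2\alpha-1)+\alpha^2(1-\beta)\ge0$. ∎

**Remark 4.2.** No argument valid for all proximal maps, such as those of [6, 7], can give Corollary 4.2(i). Replace $x_+$ by the soft-thresholding map $\operatorname{sign}(x)(|x|-1)_+$, and take $n=1$, $W=\beta$ and $c=0$. At $\theta=2+1/\beta$, the iteration exchanges $1$ and $-1$. This parameter is smaller than $\theta^*(0,\beta)$ for every $\beta\in(0,1)$.

We now turn to the local theory. Say that $[\alpha,\beta]$ *passes the local test* if $|R|<1$ on $[\alpha,\beta]$. Equivalently, $G>0$ and $N>0$ on $[\alpha,\beta]$.

The non-zero eigenvalues of $WD_*$ are eigenvalues of a principal submatrix of $W$, so they lie in $[\alpha,\beta]$. Every point of that interval occurs for $n=1$. The local test therefore says exactly that $\chi_{\rm loc}(\theta)<1$ for all members of $\mathcal S(\alpha,\beta)$ and all sign patterns.

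**Theorem 4.2.** *Fix $\theta>0$.*

*(i) The local test implies global convergence on $\mathcal S(\alpha,\beta)$ for all intervals $[\alpha,\beta]\subset(-1,1)$ if and only if $\theta\le3$.*

*(ii) It does so for all intervals $[\alpha,\beta]\subset[0,1)$ if and only if $\theta\le4$ or $\theta\ge6$.*

*Proof.* (i) Suppose that the test is passed, and fix $\lambda\in[\alpha,\beta]$. If $\theta\le2$, then (3) and $X>0$ give $\Psi(\lambda)>0$.

Let $2<\theta\le3$. Regard $\Psi(\lambda)$ as a function of $(\alpha,\beta)$ on the rectangle $[-1/\theta,\lambda]\times[\lambda,1]$. It is affine in each variable, and it is positive on the side $\beta=\lambda$. At the corner $(\lambda,1)$ it equals $[4-\theta(1-\lambda)]N(\lambda)\ge0$. At the corner $(-1/\theta,1)$ it is non-negative by (4), since there $G=0$, $K=3-\theta$ and $N(-1/\theta)=N(1)=2$. Thus $\Psi(\lambda)>0$ whenever $\beta<1$, and $\theta$ is admissible.

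Now let $\theta>3$. The identity
$$2N(\lambda)=(1+\theta\lambda)\bigl(1-(\theta-2)\lambda\bigr)+(1-\theta\lambda)^2$$
shows that $N>0$ on $[-1/\theta,1/(\theta-2)]$. Choose $\beta<1$ slightly above $1/(\theta-2)$, and then $\alpha$ slightly above $-1/\theta$. The test is passed, but $K=G+1-(\theta-2)\beta<0$.

(ii) Since $\mathcal S(\alpha,\beta)\subset\mathcal S(0,\beta)$, Corollary 4.2(i) settles $\theta\le4$.

If $\theta\ge6$, the convex function $N$ is non-positive at $1/3$ and $1/2$. An interval that passes the test therefore has $\beta<1/3$ or $\alpha>1/2$. In the first case, $N(\beta)>0$ gives $\theta<\theta^*(0,\beta)$. In the second, $N(\alpha)>0$ gives $\theta<\theta^*(\alpha,\beta)$.

If $4<\theta<6$, take $\beta=8/\theta-1\in(1/3,1)$. Then $\theta=\theta^*(0,\beta)$ is not admissible. However, for $0<\lambda\le\beta$,
$$\theta_\lambda\ge\frac{8}{1+\lambda}\ge\frac{8}{1+\beta}=\theta.$$
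The first inequality is equivalent to $(3\lambda-1)^2\ge0$, so the two cannot both be equalities. Hence $[0,\beta]$ passes the test. ∎

It is suggested in [3, Remark 4.4] that $\theta$ be chosen by minimizing the local factor. If only $\sigma(W)\subset[0,\beta]$ is known, one minimizes $\max_{[0,\beta]}|R|$. The minimizer was found in [6, Section 3.3.2]. It balances $R(\beta)$ against $(\theta-1)^2/(4\theta)$ and, in our notation, equals
$$\theta_{\rm loc}=\frac{1}{1-2(\sqrt2-1)\beta}.$$

**Corollary 4.3.** *RMNSI with $\theta=\theta_{\rm loc}$ converges globally on $\mathcal S(0,\beta)$ if and only if $\beta<7/(16\sqrt2-15)$.*

*Proof.* For $\beta\le1/3$, we have $\theta_{\rm loc}<4$. For $\beta\ge1/3$, the inequality $\theta_{\rm loc}<8/(1+\beta)$ is equivalent to $(16\sqrt2-15)\beta<7$. ∎

## 5. Examples

The first two examples are computed in exact arithmetic. The third applies the results to the test problems of [3].

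**Example 5.1** (A cycle at the limit). Let $s=(1,-1,1)^{\mathsf T}$ and
$$B=ss^{\mathsf T},\qquad A=10I_3-B,\qquad b=(-16,-4,24)^{\mathsf T}.$$
Then $\sigma(W)=\{0,3/5\}$ and $\theta^*(0,3/5)=5$. RMNSI converges globally for every $\theta<5$, whereas [3] guarantees this for $\theta<5/3$. At $\theta=5$, it has the cycle
$$(0,-2,4)^{\mathsf T}\longleftrightarrow(-2,0,2)^{\mathsf T},$$
with intermediate points $(-4,2,0)^{\mathsf T}$ and $(2,-4,6)^{\mathsf T}$. Yet $\chi_{\rm loc}(5)\le4/5$ for every sign pattern.

**Example 5.2** (An attracting cycle beyond the limit). Let
$$A=\begin{pmatrix}4&1\\1&4\end{pmatrix},\qquad B=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad b=\begin{pmatrix}-5\\-5\end{pmatrix},\qquad\theta=5.$$
Here $\sigma(W)=\{0,4/5\}$ and $\theta^*(0,4/5)=40/9$. The solution is $x^*=(-1,-1)^{\mathsf T}$, and its local factor is zero.

After one iteration, all iterates have the form $(-1+s_k,-1-s_k)^{\mathsf T}$. If $|s_k|\ge1$, then
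$$s_{k+1}=-\tfrac25\operatorname{sign}(s_k)\,(2|s_k|+1),$$
so $|s_k|\to2$. An open set of initial vectors is therefore attracted to the cycle $(1,-3)^{\mathsf T}\leftrightarrow(-3,1)^{\mathsf T}$.

**Example 5.3** (Test problems of [3]). We use the notation of that paper. In its Examples 5.1 and 5.2, $W=I_n-V^{-1}$.

- In the first, $V$ is symmetric with spectrum in $(\mu,\mu+8)$.
- In the second, a positive diagonal similarity replaces the off-diagonal entries $-1/2$ and $-3/2$ by $-\sqrt3/2$. The spectrum of $V$ thus lies within $2\sqrt3$ of $4+\mu$.

In its Examples 5.3 and 5.6, $W$ equals $2(H_n+3I_n)^{-1}$ and $80(L^{\mathsf T}L+200I_n)^{-1}$, respectively.

Corollary 4.2 and Theorem 4.2(i) give the last column of Table 1, which holds in every dimension. The fourth column is computed from the values of $\eta$ in [3, Table 1]. In the first six rows, the parameter used in [3] had only a local guarantee.

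**Table 1.** Ranges of guaranteed global convergence.

| Problem in [3] | $[\alpha,\beta]$ | $\theta$ used in [3] | Range from [3] | Range proved here |
|---|---|---|---|---|
| 5.1, $\mu=2$ | $[1/2,\ 9/10]$ | 1.3 | none | $\theta<6$ |
| 5.1, $\mu=4$ | $[3/4,\ 11/12]$ | 1.5 | $\theta<1.03$ | $\theta<28/3$ |
| 5.2, $\mu=0$ | $[-\sqrt3/2,\ \sqrt3/2]$ | 1 | none | $\theta<2/\sqrt3$ |
| 5.2, $\mu=2$ | $[1/2,\ 9/10]$ | 1.3 | none | $\theta<6$ |
| 5.2, $\mu=4$ | $[3/4,\ 11/12]$ | 1.4 | $\theta<1.05$ | $\theta<28/3$ |
| 5.3 | $[0,\ 2/3]$ | 2.3 | $\theta<1.12$ | $\theta<24/5$ |
| 5.6, $\mu=0$ | $[0,\ 2/5]$ | 1.6 | $\theta<2.33$ | $\theta<40/7$ |

## 6. Conclusions and future directions

The range of global convergence of RMNSI has been determined for every class $\mathcal S(\alpha,\beta)$. Three conclusions follow.

1. Below $\theta^*(\alpha,\beta)$, one quadratic function decreases along every run in every dimension. From $\theta^*(\alpha,\beta)$ onward, convergence already fails in dimension at most three.
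2. The local factor can miss this failure. For non-negative spectral intervals, it can do so exactly when $4<\theta<6$.
3. For positive semi-definite $W$ with $\rho(W)<1$, the value $4$ is the largest parameter that is safe without further spectral information.

The threshold is exact for the class, and an individual equation may tolerate a larger parameter. The analysis does not cover non-symmetrizable $W$, or under-relaxation when $W$ has an eigenvalue at most $-1$. The best possible rate $r$ in Theorem 4.1 also remains to be found.
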